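# Exact Conditions for the Convergence of Entropic Graphs on Rectifiable Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

For which sampling distributions does the length of a minimal spanning tree (MST) or a $k$-nearest neighbor ($k$-NN) graph recover intrinsic dimension and entropy? Costa and Hero proved that a bounded density on a compact smooth Riemann manifold is enough. We give necessary and sufficient conditions, valid for every rectifiable probability measure on a complete separable metric space. No smoothness, compactness, boundedness or absolute continuity is assumed. The weak law holds exactly when the Rényi integral measured at mass resolution $t$ converges to the true integral as $t\to0$. The strong law holds exactly when one critical moment is also finite. The same conditions govern the traveling salesman tour, and they are new even in Euclidean space.

**Index Terms**

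Intrinsic dimension, Rényi entropy, rectifiable measure, minimal spanning tree, nearest neighbor graph, Beardwood–Halton–Hammersley theorem.

## I. Introduction

Images, signals and shapes are recorded in many coordinates but often vary in only a few. Two numbers summarize such data: the dimension $m$ of the set that carries them and the entropy of their distribution on it. Costa and Hero [1] showed that both can be read from a graph built on $n$ random samples. Their main result [1, Theorem 2] concerns a bounded density $f$ on a compact smooth Riemann manifold and a power $1\le\gamma<m$. With $\alpha=1-\gamma/m$, the sum of the $\gamma$-th powers of the MST or $k$-NN edge lengths is almost surely (a.s.) asymptotic to a constant times $n^\alpha\int f^\alpha$.

Shape spaces may have corners, crossings, unbounded directions or non-Riemannian distances. It is therefore natural to ask exactly when this law holds. Even in $\mathbb R^m$ the question is an old one. For compact support the law goes back to Beardwood, Halton and Hammersley [2] and Steele [3]; see [4]. For tours with $\gamma=1$ and unbounded support, it was conjectured in [2] that a.s. convergence is equivalent to finiteness of $\int f^\alpha$ and of the moment of order $m/(m-1)$. Any higher moment suffices [5]. Rhee [6] disproved the conjectured equivalence and gave a sufficient condition that is not necessary. Penrose and Yukich [7], [8] proved $L^1$ laws for the MST and for nearest neighbor distances under a moment of order greater than $m\gamma/(m-\gamma)$. For nearest neighbor distances, they asked for necessary and sufficient conditions at the critical order [8, Remark (iv)].

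Outside $\mathbb R^m$, Penrose and Yukich [9] treat local functionals, such as nearest neighbor distances, on $C^1$ submanifolds under density or higher moment bounds. Schweinhart [10] determines the order of growth of the MST for Ahlfors regular measures on metric spaces, and shows that a limit need not exist there. For the related problem of quantization, Aydin [11] proves a limit formula for rectifiable measures in Euclidean space, assuming that sets of small mass have small cost. He also anticipates that tangent norms should enter the constant in general metric spaces.

This paper characterizes the rectifiable measures for which the law holds, in each of the usual modes of convergence and for all $0<\gamma<m$. When the strong law fails, we determine the size of the failure up to constant factors. The result contains [1, Theorem 2], answers the question in [8], and identifies the condition that must be added to those conjectured in [2] to characterize convergence to the classical limit.

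Section II defines the graphs. Section III treats normed spaces, and Section IV states the main theorem. Section V applies it to estimation, and Section VI gives examples. The longer proofs are in the Appendix.

## II. Entropic Graphs and their Properties

Fix integers $m,k\ge1$ and a power $0<\gamma<m$, and put
$$\alpha=1-\gamma/m,\qquad p=\gamma/\alpha=m\gamma/(m-\gamma).$$
Positive constants $c,C$ depend only on $m,\gamma,k$. Constants $C'$ may also depend on other fixed data, but not on the sample or its size.

Let $(S,d)$ be a complete separable metric space, with closed balls $B(x,r)$ and a base point $o$. Finite point sets may contain repetitions. An edge of length $s$ has weight $s^\gamma$. For finite $F\subset S$, let $L(F)$ be the least total weight in one of three classes of graphs:

- spanning trees (MST);
- closed tours visiting each point once (TSP);
- directed graphs in which each point sends edges to $\min(k,|F|-1)$ others ($k$-NN).

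Set $L(F)=0$ if $|F|\le1$, and write $T$ for the MST functional. All three functionals have the following properties.

**P1 (Scaling).** A $\lambda$-Lipschitz map multiplies $L$ by at most $\lambda^\gamma$.

**P2 (Subadditivity).** For disjoint $F,G$,
$$L(F\cup G)\le L(F)+L(G)+C\operatorname{diam}(F\cup G)^\gamma. \tag{1}$$
If $|F|>k$ and $x\in F$, then also
$$L(F\cup G)\le L(F)+C\,L(G\cup\{x\})+C(\operatorname{diam}F)^\gamma. \tag{2}$$

To see this, join the two trees or splice the two tours. In the $k$-NN case, adding points to a set of more than $k$ points only shortens its edges. A part with at most $k$ points contributes at most $k^2$ edges in (1). In (2), if $|G|<k$, each $y\in G$ is joined to $x$ in the graph on $G\cup\{x\}$, and has $k$ points of $F$ within $d(y,x)+\operatorname{diam}F$.

**P3 (Comparison).** We have $L\le CT$. Moreover, if $G\subset F$ and $|F|\ge2$, the edges of an optimal graph on $F$ that have an end in $G$ weigh at least $\frac12\sum_{x\in G}d(x,F\setminus\{x\})^\gamma$.

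The second claim holds because no vertex is isolated. For the first we use Sekanina's construction [12]. Traverse the tree depth first, listing vertices of even depth at their first visit and those of odd depth at their last. Consecutive entries are at most three steps apart, and the traversal uses each edge twice. This gives a tour of weight at most $2\cdot3^\gamma T$. Joining each point to its next $\min(k,|F|-1)$ successors on the tour bounds the $k$-NN weight.

## III. Entropic Graphs on Normed Spaces

Let $\omega_m$ be the volume of the Euclidean unit ball, and let $\mathcal H^m$ be Hausdorff measure, normalized to equal Lebesgue measure on Euclidean $\mathbb R^m$. A sequence of events holds *with overwhelming probability* (w.o.p.) if the failure probabilities decay exponentially in $n$.

**Theorem 1.** *For each $m$-dimensional normed space $V$ there is a constant $\beta(V)\in[c,C]$, depending also on $L$, with the following property. Let $g\ge0$ have compact support and $\int g\,d\mathcal H^m\le1$. Form $\mathcal X_n$ from $n$ independent trials, each producing a point according to $g\mathcal H^m$, or no point with the remaining probability. Then for every $\varepsilon>0$,*
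$$\Big|n^{-\alpha}L(\mathcal X_n)-\beta(V)\int g^\alpha\,d\mathcal H^m\Big|\le\varepsilon\quad\text{w.o.p.}$$
*If there is a linear $\lambda$-bi-Lipschitz map from $V$ onto $V'$, then $\beta(V')\le\lambda^{2\gamma}\beta(V)$.*

For the Euclidean norm this is essentially the classical theory [2]–[4], and we write $\beta_m$ for the constant. Since we need arbitrary norms, Appendix A gives a proof.

## IV. Entropic Graphs on Rectifiable Spaces

A Borel probability measure $\mu$ on $S$ is *$m$-rectifiable* if it is carried by a countable union $\mathcal M=\bigcup_i\phi_i(E_i)$, where each $E_i\subset\mathbb R^m$ is compact and each $\phi_i$ is Lipschitz. Write its Lebesgue decomposition as
$$\mu=f\,\mathcal H^m|_{\mathcal M}+\mu_s .$$
The singular part $\mu_s$ is unrestricted and may have atoms.

At $\mathcal H^m$-almost every $x\in\mathcal M$ there is a tangent normed space $V_x$, unique up to isometry [13], [14]. It is Euclidean when $S$ is a Riemann manifold or a subset of a Hilbert space. Define
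$$I=\int_{\mathcal M}f^\alpha\,d\mathcal H^m,\qquad \Lambda=\int_{\mathcal M}\beta(V_x)f(x)^\alpha\,\mathcal H^m(dx).$$
Then $cI\le\Lambda\le CI$, and $\Lambda=\beta_mI$ for Euclidean tangents.

Our criterion compares $I$ with its value at finite resolution. For $0<t\le\frac12$, let
$$\rho_t(x)=\min\{r\ge0:\mu(B(x,r))\ge t\},\qquad u_t=\Big(\frac{\omega_m\rho_t^m}{t}\Big)^{\gamma/m},\qquad I_t=\int u_t\,d\mu .$$
The ratio $t/(\omega_m\rho_t^m)$ is the population version of the nearest neighbor density estimate [15]. Substituting it for $f$ in $\int f^{\alpha-1}d\mu$ gives $I_t$. We shall see that $\liminf_{t\to0}I_t\ge I$. When $I<\infty$, define the *defect*
$$D=\limsup_{t\to0}I_t-I\in[0,\infty].$$
Thus $D=0$ means that $I_t\to I$. Finally, put $M_q=\int d(o,x)^q\mu(dx)$.

**Theorem 2.** *Let $Y_1,Y_2,\dots$ be i.i.d. with an $m$-rectifiable law $\mu$. Let $L$ be the MST, $k$-NN or TSP functional with $0<\gamma<m$. Put $\mathcal Y_n=\{Y_1,\dots,Y_n\}$ and $Z_n=L(\mathcal Y_n)/n^\alpha$.*

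*(a) For every $a<\Lambda$, $Z_n\ge a$ w.o.p. In particular, $Z_n\to\infty$ a.s. if $I=\infty$.*

*In the remaining parts, suppose that $I<\infty$.*

*(b) The following are equivalent: $Z_n\to\Lambda$ in probability; $Z_n\to\Lambda$ in $L^1$; $\mathsf EZ_n\to\Lambda$; $D=0$.*

*(c) $Z_n\to\Lambda$ a.s. if and only if $D=0$ and $M_p<\infty$. More precisely, $\limsup Z_n=\infty$ a.s. when $M_p=\infty$, whereas for $M_p<\infty$,*
$$\Lambda+cD\le\limsup_{n\to\infty}Z_n\le\Lambda+CD\qquad\text{a.s.} \tag{3}$$

*(d) Let $\kappa\ge2$. Then $\sum_nn^{\kappa-2}\mathsf P(|Z_n-\Lambda|>\varepsilon)<\infty$ for all $\varepsilon>0$ if and only if $D=0$ and $M_{\kappa p}<\infty$.*

The case $\kappa=2$ of (d) is complete convergence. None of the conditions mentions the graph, so each law holds for all three constructions and all $k$, or for none.

Appendix B contains the proof. Most of the absolutely continuous mass lies on finitely many nearly flat compact sets, where Theorem 1 applies. The difficulty is that the few remaining points could carry much of the length. We bound the MST of *every* small point set by a sum of values of $u_t$ plus a deterministic term. This reduces the upper bound to a sum of independent variables. In the other direction, a positive defect forces long edges that the flat pieces do not account for.

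### A. Checking the Conditions

Let $\mathcal N(A,s)$ be the least number of sets of diameter at most $s$ that cover $A$.

**Corollary 3.** *Let $\mu$ be $m$-rectifiable and carried by countably many Borel sets $S_j\subset B(o,R_j)$, where $R_j\ge1$. Suppose that $\mathcal N(S_j,s)\le(R_j/s)^m$ for $0<s\le R_j$, and that $\sum_jR_j^\gamma\mu(S_j)^\alpha<\infty$. Then $Z_n\to\Lambda<\infty$ a.s. and in $L^1$.*

Taking a single set, we get the law for **every** probability measure on a compact connected Riemann or Finsler manifold. In the Riemann case $\mathcal H^m$ is the volume measure, so this includes [1, Theorem 2]. The same argument covers compact $C^1$ submanifolds with the ambient Euclidean distance.

On a complete manifold of nonnegative Ricci curvature, Bishop–Gromov comparison permits $R_j=C2^j$ for dyadic shells. The strong law therefore holds if
$$\sum_{j\ge0}2^{j\gamma}\,\mu\{2^j<d(o,\cdot)\le2^{j+1}\}^\alpha<\infty. \tag{4}$$
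In $\mathbb R^m$ this series underlies the earlier sufficient conditions; see [4, Chapter 7] and [8, Lemma 3.3].

## V. Joint Intrinsic Dimension/Entropy Estimation

Suppose that the tangents are Euclidean and $0<I<\infty$. The intrinsic Rényi entropy is $H_\alpha=(1-\alpha)^{-1}\log I$. A two-point version of the regression in [1] gives
$$\hat a_n=\log_2\frac{L(\mathcal Y_n)}{L(\mathcal Y_{\lfloor n/2\rfloor})},\qquad \hat m_n=\operatorname{round}\frac{\gamma}{1-\hat a_n},\qquad \hat H_n=\frac{\hat m_n}{\gamma}\log\frac{L(\mathcal Y_n)}{\beta_{\hat m_n}n^{1-\gamma/\hat m_n}}.$$
Set both estimates to zero if an expression is undefined. Any $\gamma<1$ may be used without knowledge of $m$.

**Corollary 4.** *The pair $(\hat m_n,\hat H_n)$ converges to $(m,H_\alpha)$ in probability if and only if $D=0$. It does so a.s. if and only if $D=0$ and $M_p<\infty$.*

*Proof:* In either mode, $Z_n\to\Lambda$ implies $\hat a_n\to\alpha$, and hence consistency. Conversely, $\hat m_n$ is an integer, and $\hat H_n-H_\alpha=(m/\gamma)\log(Z_n/\Lambda)$ when $\hat m_n=m$. So consistency implies $Z_n\to\Lambda$. Now apply Theorem 2. ∎

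## VI. Examples

Both examples are uniform distributions with $m=2$ and $\gamma=1$. Thus $p=2$ and $I<\infty$.

### A. A Planar Horn

For $b\ge0$, put $w(x)=x^{-3}(\log x)^{-b}$, and let $\mu$ be uniform on $\{x\ge2,\ 0\le y\le w(x)\}$. A ball of radius $r\le x$ about a point of the horn with abscissa $x$ has mass at least $\min(r^2,rw(x))/C'$. Hence $\rho_t\le C'\sqrt t+C'\min(x,t/w(x))$. For a large fixed $h$,
$$\int(u_t-h)_+d\mu\le\frac{C'}{\sqrt t}\int_2^\infty\min(xw(x),t)\,dx=C'\int_{2\sqrt t}^\infty\min\Big(\frac{1}{z^{2}\log^{b}(z/\sqrt t)},1\Big)dz .$$
If $b>0$ this tends to zero, so $D=0$ by (12) below. If $b=0$, points with $x>C'/\sqrt t$ have $\rho_t\ge x/2$. Then $u_t$ is at least of order $1/t$ on a set of mass of order $t$, so $D>0$.

Consequently the weak law holds exactly for $b>0$. The strong law holds exactly for $b>1$, which is when $M_2<\infty$. Condition (4) requires $b>2$, and no moment of order above $2$ is finite for any $b$.

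### B. A Compact Set of Finite Area

In $\mathbb R^3$, take cubes $Q_j$ of side $2^{-j}$ accumulating at the origin, each at distance at least $2^{-j}$ from the others. Divide $Q_j$ into $q_j^3$ equal cells, where $q_j=2^{6j}$. Center equal flat discs in these cells, with total area $8^{-j}/100$. Let $\mu$ be uniform on the union of all the discs.

If $t$ is twice the mass of one disc in $Q_j$, then $\rho_t\ge2^{-j-1}/q_j$ on those discs. Hence $I_t\ge c\,2^{-5j/2}q_j^{1/2}\to\infty$. Thus $\limsup Z_n=\infty$ a.s., although the support is compact and the density is constant.

## VII. Conclusions

For rectifiable data and $0<\gamma<m$, two properties of the distribution decide whether entropic graphs are consistent. Convergence of $I_t$ to $I$ is equivalent to the weak law, and the moment of order $m\gamma/(m-\gamma)$ separates the strong law from the weak one. We have not treated powers $\gamma\ge m$ or unrectifiable measures. For the latter, the example in [10] shows that a different kind of statement is needed.

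## Appendix

### A. Proof of Theorem 1

Two deterministic lemmas replace the boundary functionals used in [1], [4]. The first counts long edges by covering numbers, as is done for the MST in [10], [16].

**Lemma 1.** *Let $F'\subset F$ with $\operatorname{diam}F'\le\Delta$. In an optimal graph on $F$, let $W$ be the weight of the edges inside $F'$, and let $E$ be the set of points of $F'$ adjacent to $F\setminus F'$. Put $\Phi(A)=\int_0^\Delta s^{\gamma-1}\mathcal N(A,s)\,ds$. Then*
$$L(F')\le W+C\Phi(E),\qquad L(F')\le C\Phi(F').$$

*Proof:* For the first bound assume $\emptyset\ne F'\ne F$. It suffices to build an admissible graph on $F'$ from old edges and new ones, with at most $k^2\mathcal N(E,s)$ new edges longer than $s$ for each $s$.

In the $k$-NN case only points of $E$ need new neighbors. A covering set with more than $k$ points of $E$ supplies each of them with $k$ neighbors within distance $s$. At most $k\mathcal N(E,s)$ points remain.

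In the other cases, the edges inside $F'$ form trees that each meet $E$, or paths with their ends in $E$. Repeatedly join two components by the shortest available edge between points of $E$, using only path ends in the TSP case. If the edge added when $q$ components remain is longer than $s$, then $q\le\mathcal N(E,s)$. So at most $\mathcal N(E,s)-1$ added edges are longer than $s$. Closing the tour takes one more.

For the second bound, run the same construction starting with no edges and $E=F'$. ∎

We shall repeatedly use
$$\int_0^\infty s^{\gamma-1}\min(q,vs^{-m})\,ds=Cv^{\gamma/m}q^\alpha. \tag{5}$$
Call a compact set $K$ a *patch* if it is bi-Lipschitz equivalent to a subset of $\mathbb R^m$. A patch satisfies $\mathcal N(K\cap B(y,r),s)\le C'(r/s)^m$ for all $y\in S$ and $0<s\le r$. Lemma 1 and (5) give
$$L(F)\le C'|F|^\alpha\qquad(F\subset K). \tag{6}$$

**Lemma 2.** *Given patches $K_1,\dots,K_J$ and $\varepsilon,b>0$, there are $R,\delta>0$ with the following property. Let $F_j\subset F\cap K_j$ be disjoint, with $|F_j|\le n$. Suppose that, for each $j$, at most $\delta n$ points of $F\setminus F_j$ lie within $Rn^{-1/m}$ of $K_j$. Then*
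$$\sum_jL(F_j)\le L(F)+\varepsilon n^\alpha. \tag{7}$$
*If also $|F|\ge2$ and $L(F)\le bn^\alpha$, then*
$$\sum_jL(F_j)+\frac12\sum_{x\in F\setminus\bigcup_jF_j}d(x,F\setminus\{x\})^\gamma\le L(F)+\varepsilon n^\alpha. \tag{8}$$

*Proof:* By (6), we may enlarge $b$ so that (7) is automatic when $L(F)>bn^\alpha$. So assume $L(F)\le bn^\alpha$, and put $r=Rn^{-1/m}$.

Apply Lemma 1 to $F_j\subset F$. Let $E'\subset E$ consist of the points joined to $F\setminus F_j$ by an edge longer than $r$, and let $E''=E\setminus E'$. Then $|E'|\le L(F)r^{-\gamma}\le bR^{-\gamma}n$. The set $E''$ lies in at most $\delta n$ balls of radius $r$. Hence $\mathcal N(E'',s)\le\min(n,C'\delta R^ms^{-m})$ for $s\le r$. For larger $s\le\operatorname{diam}K_j$, use $\mathcal N(K_j,s)\le C's^{-m}$. By (5),
$$\Phi(E)\le C'n^\alpha\big[(bR^{-\gamma})^\alpha+\delta^{\gamma/m}R^\gamma+R^{\gamma-m}\big],$$
with $C'$ independent of $R$ and $\delta$. Choose $R$ large and then $\delta$ small, and sum over $j$. This bounds $\sum_jL(F_j)$ by $\varepsilon n^\alpha$ plus the weight of the edges inside the sets $F_j$, which proves (7). Applying P3 to the remaining edges gives (8). ∎

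*Proof of Theorem 1:* Identify $V$ linearly with $\mathbb R^m$ so that $\mathcal H^m$ is Lebesgue measure. Fix a cube $Q$ containing the support of $g$. By (1), (6) and (7), for each $\varepsilon>0$ there is $\delta>0$ such that, for large $n$,
$$|L(F)-L(F')|\le\varepsilon n^\alpha \tag{9}$$
whenever $F,F'\subset Q$ have at most $2n$ points and differ in at most $\delta n$ points. Indeed, each can be compared with $F\cap F'$.

We next use Rhee's isoperimetric argument [17]. The outcomes with $L(\mathcal X_n)$ at most its median form a set of probability at least $\frac12$, as do those with $L(\mathcal X_n)$ at least its median. By the bounded differences inequality [18], the outcome is w.o.p. within Hamming distance $\delta n/2$ of both sets. So the bounded variable $n^{-\alpha}L(\mathcal X_n)$ is w.o.p. within $\varepsilon$ of its median. It therefore suffices to identify its limit in probability, or the limit of its mean.

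First consider the uniform density on $[0,1]^m$. Let $\Pi_z$ be a Poisson process of intensity $z$ there, and put $\psi(z)=z^{-\alpha}\mathsf EL(\Pi_z)$. By (6) and (9), $\psi$ is bounded, and $\psi(z)-n^{-\alpha}\mathsf EL(\mathcal X_n)\to0$ when $n\to\infty$ and $z/n\to1$. Cutting the cube into $b^m$ subcubes, with $b\in\{2,3\}$, gives $\psi(b^mz)\le\psi(z)+C'z^{-\alpha}$. By iteration,
$$\psi\big((2^i3^j)^mz\big)\le\psi(z)+C'z^{-\alpha}\qquad(i,j\ge0).$$
Ratios of consecutive numbers of the form $2^i3^j$ tend to one. Thus $\limsup\psi\le\psi(z)+C'z^{-\alpha}$ for every $z$, and $\psi$ has a limit $\beta(V)$. This limit is positive by P3, since with probability at least $1/e$ a given sample point has no other in the ball of volume $1/n$ around it.

Now let $g=\sum_jg_j1_{Q_j}$, with finitely many disjoint closed cubes $Q_j\subset Q$. By scaling, $n^{-\alpha}L(\mathcal X_n\cap Q_j)\to\beta(V)g_j^\alpha|Q_j|$ in probability. By (1) and (7), these limits add.

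A general $g$ can be approximated in $L^1(Q)$ by such functions $g'$ of integral at most one. Couple the trials so that each differs with probability at most $\|g-g'\|_1$. Then (9) and the bound $|\int g^\alpha-\int g'^\alpha|\le|Q|^{\gamma/m}\|g-g'\|_1^\alpha$ give the limit.

Finally, a linear $\lambda$-bi-Lipschitz map changes each of $L$ and $\mathcal H^m(Q)^{\gamma/m}$ by a factor of at most $\lambda^\gamma$. This proves the comparison of constants. John's ellipsoid theorem then gives $c\le\beta(V)\le C$. ∎

### B. Proof of Theorem 2

#### 1) Local structure

Embed $S$ isometrically in $\ell^\infty$, where each $\phi_i$ extends to a Lipschitz map on $\mathbb R^m$. We use the following results of Kirchheim [13]; see also [14, Section 5].

**K1.** A Lipschitz map $\phi$ has, at almost every $z$, a seminorm $\sigma_z$ such that
$$d(\phi(y),\phi(y'))=\sigma_z(y-y')+o(|y-z|+|y'-z|).$$
If $E$ is Borel and $\mathcal H^m(\phi(E))=0$, then $\sigma_z$ is degenerate for almost every $z\in E$, by the area formula. For $\mathcal H^m$-almost every $x=\phi(z)$, the tangent space is $V_x=(\mathbb R^m,\sigma_z)$.

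**K2.** For each $\lambda>1$, the set $\mathcal M$ is, up to an $\mathcal H^m$-null set, a countable disjoint union of Borel sets $A_j$ with $\lambda$-bi-Lipschitz embeddings into $m$-dimensional normed spaces $V_j$. For almost every $x\in A_j$, the space $V_x$ is linearly $\lambda$-bi-Lipschitz equivalent to $V_j$.

**K3.** As $r\to0$, $\mu(B(x,r))/(\omega_mr^m)\to f(x)$ for $\mathcal H^m$-almost every $x\in\mathcal M$.

The singular part does not affect K3, because a finite measure has zero $m$-density at $\mathcal H^m$-almost every point of a Borel set that it does not charge [19, 2.10.19]. Fix an $\mathcal H^m$-null Borel set $\mathcal M_0\subset\mathcal M$ carrying $\mu_s$.

**Lemma 3.** *For each $\delta>0$ there is a compact $K_0\subset\mathcal M_0$ with $\mu_s(S\setminus K_0)<\delta$ and $\mathcal N(K_0,s)=o(s^{-m})$ as $s\to0$.*

*Proof:* By inner regularity, choose $K_0$ inside finitely many of the sets $\phi_i(E_i)$. It suffices to treat $K_0=\phi(E)$ with $E$ compact. Fix $\varepsilon\in(0,1)$. In this proof $C'$ does not depend on $\varepsilon$.

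The image of any cube of side $r$ can be covered by $C'\varepsilon^{-m}$ sets of diameter at most $\varepsilon r$. For almost every $z\in E$ and all sufficiently small $r$, a cube containing $z$ needs only $C'\varepsilon^{1-m}$ such sets. To see this, cut it into tubes parallel to a null direction of $\sigma_z$ and use K1.

Let $G_r$ be the union of the cubes in the grid of mesh $r$ that meet $E$ and fail the better bound. Since $E$ is closed, almost every point of $\mathbb R^m$ lies outside $G_r$ for all small $r$. Dominated convergence gives $|G_r|\to0$. Therefore
$$(\varepsilon r)^m\mathcal N(K_0,\varepsilon r)\le C'\varepsilon+C'|G_r|=C'\varepsilon+o(1),$$
and $\varepsilon$ was arbitrary. ∎

The function $\rho_t$ is 1-Lipschitz and is nondecreasing in $t$. In particular,
$$\rho_t(x)\le d(o,x)+\rho_{1/2}(o). \tag{10}$$
A set of diameter at most $s$ that contains a point with $\rho_t>s$ lies in a ball of mass less than $t$. Hence, for Borel $A$ and $s=(t/\omega_m)^{1/m}h^{1/\gamma}$,
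$$\mu\{x\in A:u_t(x)>h\}\le t\,\mathcal N(A,s)=\omega_mh^{-m/\gamma}s^m\mathcal N(A,s). \tag{11}$$

By (11) and Lemma 3, $u_t\to0$ in $\mu$-measure on $\mathcal M_0$. By K3, $u_t\to f^{-\gamma/m}$ $\mu$-almost everywhere off $\mathcal M_0$. Call the combined limit $u$. Then $\int u\,d\mu=I$, and Fatou's lemma gives $\liminf I_t\ge I$. If $I<\infty$, bounded convergence applied to $\min(u_t,h)$ gives
$$D=\lim_{h\to\infty}\limsup_{t\to0}\int(u_t-h)_+\,d\mu. \tag{12}$$

On a finite union $K$ of patches, (10) and (11) give $\mu(K\cap\{u_t>h\})\le C'h^{-m/\gamma}$. So $u_t$ is uniformly integrable on $K$, and $\lim\int_Ku_t\,d\mu\le I$. Also, $u_t\le(1+1/n)^{\gamma/m}u_{1/n}$ for $1/(n+1)<t\le1/n$. It follows that
$$D\le\limsup_{n\to\infty}\int_{S\setminus K}u_{1/n}\,d\mu. \tag{13}$$

**Lemma 4.** *Given $\varepsilon,\delta>0$, there are disjoint patches $K_1,\dots,K_J\subset\mathcal M\setminus\mathcal M_0$, with union $K$, such that $\int_{\mathcal M\setminus K}f\,d\mathcal H^m<\delta$ and*
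$$\Sigma_n:=n^{-\alpha}\sum_jL(\mathcal Y_n\cap K_j)$$
*satisfies $|\Sigma_n-\Lambda|\le\varepsilon$ w.o.p. If $\Lambda=\infty$, then instead $\Sigma_n\ge1/\varepsilon$ w.o.p. Moreover, for any values of the constants in Lemma 2, its neighborhood hypothesis holds w.o.p. for $F=\mathcal Y_n$ and $F_j=\mathcal Y_n\cap K_j$.*

*Proof:* Take compact sets $K_j\subset A_j\setminus\mathcal M_0$ in K2. The image of $\mu|_{K_j}$ in $V_j$ has a density $g$ within a factor $\lambda^m$ of $f$ at corresponding points. Since $\int g^\alpha$ is the integral of $g^{-\gamma/m}$ against this image measure, it is within a factor $\lambda^\gamma$ of $\int_{K_j}f^\alpha$.

The embedding changes graph weights by a factor of at most $\lambda^\gamma$, and $\beta(V_x)$ is within a factor $\lambda^{2\gamma}$ of $\beta(V_j)$. By Theorem 1, up to any fixed additive error, $\Sigma_n$ is w.o.p. within a factor $\lambda^{4\gamma}$ of $\int_K\beta(V_x)f^\alpha\,d\mathcal H^m$. Take $\lambda$ close to one, and then enlarge $K$ using inner regularity and monotone convergence.

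For the last claim, compactness gives $\mu\{0<d(\cdot,K_j)\le r\}\to0$ as $r\to0$. Apply Hoeffding's inequality to this set for a small fixed $r$. ∎

#### 2) The cost of a small set

The next estimate is the main step, and it does not use rectifiability. The nets in its proof adapt the greedy rule of Mettu and Plaxton [20] and the density nets of [21]. The removal of auxiliary vertices is in the spirit of [22].

**Lemma 5.** *Let $h\ge1$, and let $t_*\le\frac12$ be a power of $\frac12$. Suppose that $\int(u_t-h)_+d\mu\le D_*<\infty$ for all $t\le t_*$. If $N\ge1/t_*$ is a power of two, $0<\delta\le1$, and $F\subset S$ has at most $\delta N$ points, then*
$$\frac{T(F)}{N^\alpha}\le C\Big[\frac1N\sum_{x\in F}(u_{1/N}(x)-h)_++D_*+h\delta^{\alpha/2}\Big]+C'N^{-\alpha/2}.$$

*Proof:* *Step 1: nets.* Put $r_t=\max(\rho_t,(t/\omega_m)^{1/m})$. This function is 1-Lipschitz, is nondecreasing in $t$, and satisfies
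$$r_t^\gamma\le Ct^{\gamma/m}\big(h+(u_t-h)_+\big). \tag{14}$$
Build a set $\Gamma_t$ as follows. Let $U$ consist of the points $x\in S$ at distance greater than $3r_t(x)$ from all points already chosen. While $U$ is nonempty, choose $a\in U$ with $r_t(a)\le2\inf_Ur_t$.

If $a'$ precedes $a$, then $r_t(a')\le2r_t(a)$, and so $d(a,a')>r_t(a)+r_t(a')$. The balls $B_a=B(a,r_t(a))$ are therefore disjoint. Each has mass at least $t$, so the procedure stops, with
$$|\Gamma_t|\le1/t,\qquad d(x,\Gamma_t)\le3r_t(x)\quad(x\in S).$$

We claim that $r_t(a)\le2r_t(y)$ for every $y\in B_a$. Otherwise $y$ was outside $U$ when $a$ was chosen. Some earlier $a'$ would then satisfy $d(a,a')\le r_t(a)+3r_t(y)<3r_t(a)$, which is impossible.

For $t\le\frac14$ and $y\in B_a$, the claim gives $r_{2t}(a)\le r_{2t}(y)+r_t(a)\le3r_{2t}(y)$. Thus $d(a,\Gamma_{2t})\le9r_{2t}(y)$. Averaging (14) over $B_a$ yields
$$d(a,\Gamma_{2t})^\gamma\le Ct^{\gamma/m}\Big(h+\frac1t\int_{B_a}(u_{2t}-h)_+\,d\mu\Big). \tag{15}$$

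*Step 2: an auxiliary tree.* Put $t_j=2^j/N$ for $0\le j\le l$, where $t_l=t_*$. Treat points in different nets as different vertices, and add the following edges:

- level $0$ joins each point of $F$ to a nearest point of $\Gamma_{t_0}$;
- level $j$, for $1\le j\le l$, joins each point of $\Gamma_{t_{j-1}}$ to a nearest point of $\Gamma_{t_j}$;
- level $l+1$ joins each point of $\Gamma_{t_*}$ to the root $o$.

Keep only the edges on paths from $F$ to the root, and let $W_j$ be their total weight at level $j$. Each level has at most $\delta N$ edges. By (14), (15) and the disjointness of the balls,
$$W_0\le CN^\alpha\Big[h\delta+\frac1N\sum_{x\in F}(u_{1/N}(x)-h)_+\Big],$$
$$W_j\le CN^\alpha2^{-j\alpha}\big[h\min(\delta2^j,1)+D_*\big]\qquad(1\le j\le l).$$
Also $W_{l+1}\le C'$, since $\Gamma_{t_*}$ is a fixed finite set.

*Step 3: removing the auxiliary vertices.* At each internal vertex $v$, select a child through which the tree distance down to a leaf is least. Following selected children leads to a leaf $x(v)\in F$. For a leaf, put $x(v)=v$. For each unselected child $v'$ of $v$, join $x(v')$ to $x(v)$. By induction from the leaves, these edges connect $F$.

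Such an edge is at most twice as long as the tree path from $x(v')$ to $v$. These paths are edge-disjoint, because each consists of one unselected edge and the chain of selected edges below it. A path has at most one edge at each level. If its edge lengths are $s_j$, then
$$\Big(\sum_js_j\Big)^\gamma\le\Big(\sum_{j\ge0}2^{-j\alpha/(2\gamma)}\Big)^\gamma\max_j2^{j\alpha/2}s_j^\gamma\le C\sum_j2^{j\alpha/2}s_j^\gamma .$$
Hence $T(F)\le C\sum_j2^{j\alpha/2}W_j$. To finish, use $2^{l+1}\le N$ and $\sum_{j\ge0}2^{-j\alpha/2}\min(\delta2^j,1)\le C\delta^{\alpha/2}$. ∎

#### 3) A converse estimate

Write $\tau(\ell)=\mu\{d(o,\cdot)>\ell\}$.

**Lemma 6.** *Suppose that $I<\infty$ and $\mathsf P(Z_n\le\Lambda+\eta)\to1$ for some $\eta\in(0,\infty)$. Then $\tau(\ell)=O(\ell^{-p})$ and $D\le C\eta$.*

*Proof:* Take $K$ from Lemma 4 with $\varepsilon=\eta$, and define
$$U_n=\sum_{i\le n}1\{Y_i\notin K\}\,d(Y_i,\mathcal Y_n\setminus\{Y_i\})^\gamma .$$
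Put $\theta=6\eta$. By (8), with $b=\Lambda+\eta$ and $\varepsilon=\eta$,
$$\pi_n:=\mathsf P(U_n>\theta n^\alpha)\to0 .$$

*Step 1: the far tail.* Let $v(\ell)=\ell^p\tau(\ell)$. We show that
$$\limsup_{\ell\to\infty}v(\ell)\le2^p\theta^{1/\alpha}. \tag{16}$$
We may assume that $\tau$ never vanishes. Take $\ell$ large, with $K\subset B(o,\ell)$, and put $n=\lfloor1/\tau(\ell)\rfloor$. Consider the event that one sample point lies outside $B(o,2\ell)$ and all the others lie in $B(o,\ell)$. It implies $U_n>\ell^\gamma$, and its probability is
$$n\tau(2\ell)(1-\tau(\ell))^{n-1}\ge\frac{\tau(2\ell)}{2e\,\tau(\ell)} .$$

If $v(\ell)\ge\theta^{1/\alpha}$, then $\ell^\gamma\ge\theta n^\alpha$. This gives $\tau(2\ell)\le2e\pi_n\tau(\ell)$, and so $v(2\ell)\le v(\ell)/2$ for large $\ell$. If $v(\ell)<\theta^{1/\alpha}$, then $v(2\ell)\le2^p\theta^{1/\alpha}$. Since $v$ is locally bounded, iteration proves (16).

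By (10) and (16), for large $n$,
$$\int(\rho_{1/n}^\gamma-\theta n^\alpha)_+\,d\mu\le C\int_{\theta n^\alpha}^\infty(\theta/z)^{1/\alpha}dz\le C\theta n^{\alpha-1}. \tag{17}$$

*Step 2: the truncated part.* Let
$$\zeta_i=1\{Y_i\notin K\}\min(\rho_{1/n}(Y_i)^\gamma,\theta n^\alpha),\qquad a_n=n\mathsf E\zeta_1 .$$
Let $U_n'$ be the sum of the $\zeta_i$ over those $i\le n$ for which the open ball of radius $\rho_{1/n}(Y_i)$ about $Y_i$ contains no other sample point. This open ball has mass at most $1/n$. Therefore
$$U_n'\le U_n,\qquad \mathsf EU_n'\ge a_n/e,\qquad \mathsf E(U_n')^2\le\mathsf E\Big(\sum_i\zeta_i\Big)^2\le a_n^2+\theta n^\alpha a_n .$$
If $a_n\ge6\theta n^\alpha$, the Paley–Zygmund inequality gives $\pi_n\ge\mathsf P(U_n'>\frac12\mathsf EU_n')\ge1/(8e^2)$. So $a_n<6\theta n^\alpha$ for all large $n$.

Together with (17), this gives $\int_{S\setminus K}u_{1/n}\,d\mu\le C\theta$ for all large $n$. Now apply (13). ∎

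#### 4) Proof of Theorem 2

Part (a) follows from Lemma 4 and (7). By the Borel–Cantelli lemma, $\liminf Z_n\ge\Lambda$ a.s. From now on assume $I<\infty$.

*An upper bound.* Suppose that $D<\infty$, and fix $\varepsilon\in(0,1)$. Make the following choices in order.

1. By (12), choose $h$ and $t_*$ so that Lemma 5 applies with $D_*=D+\varepsilon$.
2. Choose $\delta\le\frac12$ with $h\delta^{\alpha/2}\le\varepsilon$.
3. Choose $K_0$ and $K$ from Lemmas 3 and 4 so that $\mu(K_0\cup K)>1-\delta/2$ and $\Sigma_n\le\Lambda+\varepsilon$ w.o.p.

Let $F=\mathcal Y_n\cap(K_0\cup K)$ and $G=\mathcal Y_n\setminus F$. Then $|F|>k$ and $|G|+1\le\delta n$ w.o.p. Lemmas 1 and 3, with (5), give $L(\mathcal Y_n\cap K_0)=o(n^\alpha)$ uniformly in the sample. By (1), $n^{-\alpha}L(F)\le\Lambda+2\varepsilon$ w.o.p.

Let $N$ be the power of two in $[n,2n)$. Apply (2), and bound $L(G\cup\{x\})$ by P3 and Lemma 5. Since $G\cup\{x\}\subset\mathcal Y_N$, we obtain
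$$Z_n\le\Lambda+C(D+\varepsilon+\Xi_N)\quad\text{w.o.p.}, \tag{18}$$
where
$$\Xi_N=\frac1N\sum_{i\le N}(u_{1/N}(Y_i)-h)_+,\qquad \mathsf E\,\Xi_N\le D+\varepsilon\quad(N\ge1/t_*).$$

*Part (b).* If $D=0$, Markov's inequality gives $\mathsf P(\Xi_N>\sqrt\varepsilon)\le\sqrt\varepsilon$. Since $\varepsilon$ is arbitrary, (a) and (18) give convergence in probability. Lemma 5 with $\delta=1$ also gives
$$Z_n\le C'\Big(1+\frac1N\sum_{i\le N}u_{1/N}(Y_i)\Big).$$
By (12), the variables $u_{1/N}(Y_i)$ with $N$ large are uniformly integrable, and hence so are their averages. This yields convergence in $L^1$, and so convergence of means.

Conversely, (a) implies $\mathsf E(\Lambda-Z_n)_+\to0$. Convergence of means therefore implies convergence in $L^1$, and hence in probability. Convergence in probability implies $D=0$ by Lemma 6.

*Sufficiency in (c) and (d).* Fix $\kappa\ge1$ and $q>\max(2,\kappa/\alpha)$. Put
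$$X=\omega_m^{\gamma/m}\big(d(o,Y_1)+\rho_{1/2}(o)\big)^\gamma,\qquad e_N=N\,\mathsf E\min(1,N^{-\alpha}X)^q .$$
Let $\xi_i=\min\big(1,N^{-1}(u_{1/N}(Y_i)-h)_+\big)$. By (10), $N\mathsf E\xi_1^q\le e_N$ and $\mathsf P(\Xi_N\ne\sum_i\xi_i)\le e_N$. Hölder's inequality gives
$$(N\mathsf E\xi_1^2)^{q-1}\le(N\mathsf E\xi_1)^{q-2}\,N\mathsf E\xi_1^q\le C'e_N .$$
Rosenthal's inequality [18], with exponent $2q-2\ge q$, now gives
$$\mathsf E\Big|\sum_{i\le N}(\xi_i-\mathsf E\xi_i)\Big|^{2q-2}\le C'\big[(N\mathsf E\xi_1^2)^{q-1}+N\mathsf E\xi_1^{2q-2}\big]\le C'e_N .$$
Hence $\mathsf P(\Xi_N>D+2\varepsilon)\le C'e_N$. Splitting the following sum at $N=X^{1/\alpha}$, inside the expectation, leaves two geometric series and shows that
$$\sum_{N=1,2,4,\dots}N^{\kappa-1}e_N\le C'\,\mathsf EX^{\kappa/\alpha}.$$
The right side is finite when $M_{\kappa p}<\infty$.

For $\kappa=1$, the Borel–Cantelli lemma and (18) give the upper bound in (3) on letting $\varepsilon\to0$. That bound is trivial when $D=\infty$. For $\kappa\ge2$ and $D=0$, each $N$ serves at most $N$ values of $n$, so (a) and (18) give convergence of the series in (d).

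*Necessity in (c).* By the Hewitt–Savage law, $\bar Z=\limsup Z_n$ is a.s. constant. Suppose it is finite. Lemma 6 applies for every $\eta>\bar Z-\Lambda$. This proves the lower bound in (3) and shows that $\tau(\ell)\le C'\ell^{-p}$. It remains to show that $M_p<\infty$.

For large $a$, define
$$\mathcal A_n=\{d(o,Y_n)>2an^{1/p}\},\qquad \mathcal B_n=\{d(o,Y_i)\le an^{1/p}\text{ for all }i<n\}.$$
The tail bound gives $\mathsf P(\mathcal B_n)\ge\frac12$ for all $n$. For $n\ge2$, P3 gives $Z_n\ge a^\gamma/2$ on $\mathcal A_n\cap\mathcal B_n$. The event $\mathcal B_n$ is independent of $(\mathcal A_j)_{j\ge n}$. Decomposing according to the last index at which $\mathcal A_n$ occurs, we get
$$\mathsf P\Big(\bigcup_{n=n_1}^{n_2}(\mathcal A_n\cap\mathcal B_n)\Big)\ge\frac12\,\mathsf P\Big(\bigcup_{n=n_1}^{n_2}\mathcal A_n\Big).$$
If $M_p=\infty$, then $\sum_n\mathsf P(\mathcal A_n)=\infty$, so the independent events $\mathcal A_n$ occur infinitely often a.s. Letting $n_2\to\infty$ and then $n_1\to\infty$ shows that $\bar Z\ge a^\gamma/2$ with probability at least $\frac12$. Since $a$ is arbitrarily large, this contradicts $\bar Z<\infty$.

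*Necessity in (d).* Convergence of the series for every $\varepsilon$ implies convergence in probability. Lemma 6 then gives $D=0$ and the same tail bound. Any of the $n$ sample points can be the distant one, and these cases are disjoint, so
$$\mathsf P(Z_n\ge a^\gamma/2)\ge\tfrac12\,n\,\tau(2an^{1/p}).$$
For large $a$ it follows that $\sum_nn^{\kappa-1}\tau(2an^{1/p})<\infty$, which is equivalent to $M_{\kappa p}<\infty$. ∎

### C. Proof of Corollary 3

By (10), $\rho_t\le C'R_j$ on $S_j$, with $C'$ independent of $j$. The covering hypothesis gives $\mathcal N(S_j,s)\le1$ for $s\ge R_j$. Hence (11) yields, for all $h>0$ and $t\le\frac12$,
$$\mu(S_j\cap\{u_t>h\})\le\min\big(\mu(S_j),\,C'R_j^mh^{-m/\gamma}\big).$$
The right side does not depend on $t$, and its integral over $h$ is $C'R_j^\gamma\mu(S_j)^\alpha$. These integrals are summable in $j$, so the family $(u_t)$ is uniformly integrable. Thus $I<\infty$ and $D=0$. Finally,
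$$M_p\le\sum_jR_j^p\mu(S_j)=\sum_j\big(R_j^\gamma\mu(S_j)^\alpha\big)^{1/\alpha}<\infty,$$
so parts (b) and (c) of Theorem 2 apply. ∎
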